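# A Square-Root Law for Subnetwork Training of ReLU Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

GIST (Wolfe et al., 2021) trains a very wide graph network by giving narrow sub-networks to independent workers. We determine how narrow the workers can be. Consider ReLU message-passing networks of fixed depth, with a three-hidden-layer perceptron in each round, on receptive fields of $n$ nodes with $d$ features each. Suppose workers observe labels, outputs and gradients on fresh examples, or the exact law of these quantities. Then the least worker width at which some method matches arbitrarily wide networks on every task is $\Theta(\sqrt{n\min\{n,d\}})$.

Below this order of width, some noiseless label is independent of the output and gradient of every sub-network. Above it, a variant of GIST is consistent as the number of workers grows. The lower bound follows from a sharp converse to the Cramér–Wold theorem for semialgebraic maps. We also give an explicit pair of tasks with $d=4k$ on which workers of width $k$ stay at chance, while a wider two-layer GCN learns both in polynomial time by SGD on its output layer.

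## 1. Introduction

A graph convolutional network (GCN) classifies a node by combining the features of nearby nodes, reusing the same weights at each of them (Kipf & Welling, 2017; Hamilton et al., 2017). Widening the network increases its capacity, but eventually exhausts the memory of one device. GIST (Wolfe et al., 2021) responds by splitting the hidden features among $m$ workers. Each worker trains a narrow sub-GCN on its own, and a server periodically reassembles and redistributes the weights. The hope is that workers of a fixed size can train a model of any width on graphs of any size.

Existing theory does not settle whether this is possible. The theorem of Wolfe et al. assumes enough width for each sub-GCN to fit the training labels alone. Later analyses find residual errors for particular update rules (Shulgin & Richtárik, 2024; Deng et al., 2025), which leaves open whether a better rule would succeed.

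For ordinary perceptrons, narrow workers always have something to detect. If the conditional mean of the label is nonzero, the label correlates with a half-space (Cramér & Wold, 1936), and two ReLUs approximate a half-space. Weight sharing breaks this argument on graphs. The input has $nd$ coordinates, while the number of weights does not grow with $n$.

**This paper.** We study all methods that access the data through narrow sub-networks, using fresh examples or population quantities. The partition, local optimizer and server are unrestricted. Our contributions are as follows.

- For the ReLU architecture of Section 2 at fixed depth, worker width $\Theta(\sqrt{n\min\{n,d\}})$ is necessary and sufficient to learn every task. In other words, a worker needs about as many weights as its receptive field has feature values.
- A semialgebraic family of maps $\mathbb R^D\to\mathbb R^{P'}$ with $P$ parameters cannot determine probability measures if $P+P'<D$. This inequality is sharp.
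- For $d=4k$, we separate polynomial-time training of the output layer of a full GCN from every method with workers of width $k$.
- For finite-precision workers with arbitrary activations, fresh examples and $d\le n$, we prove an exponential sample lower bound. It holds up to the same threshold, divided by the word length.

## 2. What can a worker see?

**Architecture.** An input is a pair $z=(\bar A,X)$. Here $\bar A\in\mathbb R^{n\times n}$ is an aggregation matrix, $X\in\mathbb R^{n\times d}$ has rows $x_u$, and node 1 is the node to classify. A network with $L\ge1$ rounds computes

$$H_0=\phi_0(X),\qquad H_\ell=\phi_\ell\big([H_{\ell-1},\,\bar AH_{\ell-1}]\big),\qquad f_\theta(z)=(H_L)_1\in\mathbb R. \tag{1}$$

Each $\phi_\ell$ acts row by row. It has three hidden layers with biases and activation $\sigma(s)=\max\{s,0\}$, followed by an affine output layer. The network has *width* $k$ if all intermediate dimensions are at most $k$. Its *receptive field* is $\{u:((I+\bar A)^L)_{1u}>0\}$. Smaller graphs are padded with isolated nodes.

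**Tasks.** A task is a probability law of $(z,y)$ with $y\in\{\pm1\}$. A predictor $F$ has risk $\mathcal R(F)=\mathbb E(F(z)-y)^2$ and error $\mathbb P(\operatorname{sign}F(z)\ne y)$, with $\operatorname{sign}0=1$. Let $\mathcal R^*$ be the infimum of the risk over networks (1) of all widths.

### 2.1 Subnetwork methods

A *width-$k$ subnetwork method* is a measurable randomized procedure that makes finitely many adaptive queries and then outputs any predictor $\hat F$. A query specifies the weights $\theta$ of a width-$k$ network. A *sample query* draws a fresh example and returns

$$\big(y,\ f_\theta(z),\ \nabla_\theta f_\theta(z)\big). \tag{2}$$

A *population query* returns the law of (2). Gradients are computed by backpropagation, with $\sigma'(0)=0$.

GIST run on fresh examples or population gradients is such a method. It remains one for any loss, first-order optimizer, batch size, number of local iterations, partition rule and aggregation rule. We use the same definition for worker architectures other than (1).

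### 2.2 Blind pairs

Consider two tasks with the same input law and opposite deterministic labels, $y=h(z)$ and $y=-h(z)$. They form a *blind pair* for a worker architecture if, for every $\theta$, the label is uniform and independent of $(f_\theta(z),\nabla_\theta f_\theta(z))$.

**Lemma 1.** *Averaged over the two tasks of a blind pair, every subnetwork method has expected error $1/2$ and expected risk at least $1$.*

### 2.3 A consistent variant of GIST

Put $r=\min\{n,d\}$ and $k_0=\lceil C_0\sqrt{nr}\rceil$, for a sufficiently large absolute constant $C_0$. A *block* is a network of width $k_0$ whose last hidden layer is $(\sigma(s),\sigma(s-1))$, with $s$ affine in the preceding layer. Its output is $\sigma(s)-\sigma(s-1)\in[0,1]$. Its other weights, including those of $s$, are free.

> **Algorithm 1: Paired GIST**
>
> **Parameters:** $m$ workers, $M=2m$, $T=M^{10}$, $\eta=M^{-6}$.
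>
> 1. Draw blocks $f_1,\dots,f_M$ with independent standard Gaussian free weights. The global model is $F_a=\sum_i a_if_i$, initially with $a=0$.
> 2. In each of $T$ iterations, split the blocks into $m$ uniformly random pairs. The worker holding $\{i,i'\}$ draws a fresh example and sets
> $$a_i\leftarrow a_i-\eta f_i(z)\big(a_if_i(z)+(M-1)a_{i'}f_{i'}(z)-y\big).$$
> It makes the symmetric update to $a_{i'}$ simultaneously, and clips both to $[-M,M]$.
> 3. Output $\hat F=F_{\bar a}$, where $\bar a$ is the average iterate.

The global model has width $Mk_0$, and each worker holds a sub-network of width $2k_0$. The values $f_i(z)$ and $f_{i'}(z)$ can be read from the gradient with respect to the output weights. Hence Algorithm 1 is a width-$2k_0$ subnetwork method.

## 3. Related Work

**Subnetwork training.** Independent subnetwork training is due to Yuan et al. (2022). Liao & Kyrillidis (2022) and Wolfe et al. (2021) bound the training error of overparameterized shallow networks. Shulgin & Richtárik (2024) identify an irreducible bias on quadratics. Deng et al. (2025) analyze random and rolling masks, with residual terms caused by masking. These works study specified algorithms. To our knowledge, no width threshold for the whole class of methods was known.

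**Width of graph networks.** Color refinement bounds the power of message passing (Xu et al., 2019; Morris et al., 2019). Loukas (2020) proves depth–width lower bounds, and Amir et al. (2023) study the width needed for injective aggregation. These results concern a single network. They do not prevent many narrow networks from jointly learning what none of them represents. Our lookup construction adapts the two-stage idea behind memorization with square-root width (Yun et al., 2019).

**Determining measures.** Cybenko (1989) derived universal approximation from the fact that half-spaces determine measures. For linear projections, the obstruction posed by a polynomial vanishing on all available directions is classical (Lin & Pinkus, 1993; Cuesta-Albertos et al., 2007). Theorem 2 treats nonlinear semialgebraic maps. Its proof uses the complex powers and dimension count of Bernstein (1972), in the form of the elimination argument of Zeilberger (1990). Oaku (2013) uses related tools to compute integrals over semialgebraic sets.

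**Learning lower bounds.** Section 5 borrows band-limited densities from Eldan & Shamir (2016) and periodic labels from Shamir (2018). Parities are a standard hard case under communication constraints (Steinhardt et al., 2016).

## 4. Theoretical Results

**Assumption 1.** The matrix $\bar A$ belongs to a finite set $\mathcal A$ of entrywise nonnegative $n\times n$ matrices. For at least one of them, the receptive field contains all $n$ nodes.

This covers sum, mean and degree-normalized aggregation on unweighted graphs. The features may have any law.

**Theorem 1 (square-root law).** *Under Assumption 1, let $r=\min\{n,d\}$. There is an absolute constant $C$ such that the following hold for architecture (1).*

*(a) If $k\le\frac18\sqrt{nr/L}$, there is a blind pair for width $k$ in which both tasks have $\mathcal R^*=0$.*

*(b) If $k\ge C\sqrt{nr}$, Algorithm 1 is a width-$k$ subnetwork method, and $\mathbb E\mathcal R(\hat F)\to\mathcal R^*$ as $m\to\infty$ for every task.*

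*The conclusion of (a) also holds for any worker architecture with $P$ weights and $2P+1<nd$, provided its output and gradient are semialgebraic in $(\theta,X)$.*

A map is semialgebraic if its graph is a finite Boolean combination of polynomial inequalities. The last statement therefore covers ReLU versions of GCN and GraphSAGE, max aggregation and layer normalization. It rests on the following result.

**Theorem 2 (converse to Cramér–Wold).** *Let $\Phi:\mathbb R^P\times\mathbb R^D\to\mathbb R^{P'}$ be semialgebraic, with $P+P'<D$. For every nonempty open $U\subset\mathbb R^D$ there is a nonzero real $\nu\in C_c^\infty(U)$ such that*

$$\int \mathbf 1\{\Phi(\theta,x)\in B\}\,\nu(x)\,dx=0\qquad\text{for all }\theta\text{ and all Borel }B.$$

*For $P'\ge1$ and $P+P'=D$, there is a polynomial $\Phi$ for which no such $\nu$ exists.*

Complete proofs are in Appendix A. The argument has four steps.

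1. A dimension count gives one differential operator in $x$ that annihilates the indicator of $\{\Phi(\theta,x)\le t\}$ for all $(\theta,t)$. Its adjoint produces $\nu$.
2. Inputs with density proportional to $|\nu|$ and labels $\pm\operatorname{sign}\nu$ form a blind pair.
3. Width $O(\sqrt{nr})$ suffices to store a separate linear form for each feature vector in the receptive field. Blocks can then test half-spaces locally, so their span is dense.
4. Algorithm 1 performs unbiased SGD over that span.

**Discussion.** For $n=1$ the threshold is constant, as for perceptrons. On a $\Delta$-ary tree of depth $L$ it exceeds $\Delta^{L/2}/(8\sqrt L)$, even with scalar features. For fixed $L$, a worker needs $\Theta(nd)$ weights. The obstacle is the number of weights, since the networks constructed in step 3 pass messages of dimension two. Part (a) also limits ensembles: every linear combination of width-$k$ networks is uncorrelated with the label.

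Limited reuse of data does not remove the obstruction. If queried weights are rational and each example is queried at most $J$ times, the conclusion of Lemma 1 holds for some pair with $\mathcal R^*=0$ whenever $J(2P+1)<nd$ (Appendix A.3).

Part (b) concerns a modified GIST and gives no rate in $m$. Part (a) is a worst-case statement, and its label may require a very wide network. The next section gives hard tasks that moderately wide networks solve.

## 5. Explicit Tasks

### 5.1 A polynomial-time separation

Say that a worker architecture has *input width* $k$ if it reads $X$ only through $XW$, for a weight matrix $W\in\mathbb R^{d\times k}$. Its gradient in $W$ is then $X^\top C$, where $C$, the output and all other derivatives are Borel functions of $(\theta,XW)$. Every vanilla GCN of width $k$ has this form, whatever its depth and activation.

For the full model we use a two-layer GCN of width $N$ with a linear output layer:

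$$H_1=\sigma(\bar AXW),\qquad H_2=\sigma\big(\bar AH_1V/N-\mathbf 1b^\top\big),\qquad F=\tfrac1N\textstyle\sum_j a_j(H_2)_{1j}. \tag{3}$$

Here $\bar A$ is the symmetrically normalized adjacency matrix with self-loops. We initialize $W_{ij}\sim\mathcal N(0,1)$, $V_{ij}\sim\mathcal N(1,1)$ and $b_j\sim\mathrm{Unif}[0,B]$ independently, and set $a=0$.

**Theorem 3.** *Let $k\ge1$, $d=4k$ and $\varepsilon\in(0,1)$. There is a pair of tasks on the star with $2d$ leaves with the following properties.*

*(a) It is blind for every architecture of input width $k$.*

*(b) On each task, a two-layer ReLU GCN with biases, a linear output layer and width $O(k/\sqrt\varepsilon)$ has error at most $\varepsilon$.*

*(c) On each task, $T$ steps of averaged projected SGD on the output layer of (3), with the hinge loss, give expected error at most $\varepsilon$. Here $N,B,T\le\mathrm{poly}(k/\varepsilon)$, and all hyperparameters are the same for both tasks.*

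For fixed $\varepsilon$, dividing the model in (b) among a constant number of workers thus removes all information about the label from their queries.

### 5.2 Finite precision and arbitrary activations

**Theorem 4.** *Let Assumption 1 hold, with $d\le n$. Consider any deterministic worker architecture whose $P$ weights, output and gradient entries are $\beta$-bit numbers, where $(2P+1)\beta\le nd/2$. There are two tasks with opposite labels, each fitted exactly by a network (1) of width $O(\sqrt{nd})$, with the following property. Every method that makes $Q$ sample queries and no population queries has expected error at least $\frac12(1-Q2^{-nd/4})$, averaged over the two tasks.*

If $P=O(kd+Lk^2)$, this applies to $k\le c\sqrt{nd/L}/\beta$ for a constant $c>0$. It includes sigmoid activations and softmax attention.

## 6. Conclusion

In the query model studied here, adding workers cannot compensate for workers that are too narrow. At fixed depth, the required width is of order $\sqrt{n\min\{n,d\}}$, and it suffices for every task. The factor $\sqrt L$ between our bounds remains open, as does the behavior of unmodified GIST above the threshold.

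## References

- Amir, Gortler, Avni, Ravina & Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Bernstein (1972). The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* 6.
- Cramér & Wold (1936). Some theorems on distribution functions. *J. London Math. Soc.* 11.
- Cuesta-Albertos, Fraiman & Ransford (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20.
- Cybenko (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2.
- Deng, Qiao & Mahdavi (2025). On the convergence and stability of distributed sub-model training. arXiv:2511.06132.
- Eldan & Shamir (2016). The power of depth for feedforward neural networks. *COLT*.
- Hamilton, Ying & Leskovec (2017). Inductive representation learning on large graphs. *NeurIPS*.
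- Kipf & Welling (2017). Semi-supervised classification with graph convolutional networks. *ICLR*.
- Liao & Kyrillidis (2022). On the convergence of shallow neural network training with randomly masked neurons. *TMLR*.
- Lin & Pinkus (1993). Fundamentality of ridge functions. *J. Approx. Theory* 75.
- Loukas (2020). What graph neural networks cannot learn: depth vs width. *ICLR*.
- Morris et al. (2019). Weisfeiler and Leman go neural. *AAAI*.
- Nemirovski, Juditsky, Lan & Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.
- Oaku (2013). Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *J. Symbolic Comput.* 50.
- Shamir (2018). Distribution-specific hardness of learning neural networks. *JMLR* 19.
- Shulgin & Richtárik (2024). Towards a better theoretical understanding of independent subnetwork training. *ICML*.
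- Steinhardt, Valiant & Wager (2016). Memory, communication, and statistical queries. *COLT*.
- Wolfe et al. (2021). GIST: Distributed training for large-scale graph convolutional networks. arXiv:2102.10424.
- Xu, Hu, Leskovec & Jegelka (2019). How powerful are graph neural networks? *ICLR*.
- Yuan et al. (2022). Distributed learning of fully connected neural networks using independent subnet training. *PVLDB* 15.
- Yun, Sra & Jadbabaie (2019). Small ReLU networks are powerful memorizers. *NeurIPS*.
- Zeilberger (1990). A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.* 32.

## Appendix A. Theoretical Results

### A.1 Formulation and supporting lemmas

Define the colors of nodes by

$$c_0(u)=x_u,\qquad c_\ell(u)=\Big(c_{\ell-1}(u),\ \sum_w\bar A_{uw}\delta_{c_{\ell-1}(w)}\Big),$$

and put $c(z)=c_L(1)$. Induction on $\ell$ gives four facts.

- Every network (1) is a function of $c(z)$.
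- The color $c(z)$ involves only features in the receptive field.
- For any map $g$ on features, the color $c^g(z)$ of $(\bar A,(g(x_u))_u)$ is determined by $g$ and $c(z)$.
- The measure $\pi_z=\sum_u((I+\bar A)^L)_{1u}\delta_{x_u}$ is determined by $c(z)$.

Let $\mathcal F$ be the σ-algebra of Borel sets of inputs that are unions of level sets of $c$.

Our constructions use two kinds of *units*. A step is $\mathbf 1\{s>0\}$ and a gate is $gs$, where $s$ and $g$ are affine in the preceding layer and $g$ takes values in $\{0,1\}$. A gate with $g=1$ copies $s$. Replace steps and gates, respectively, by

$$\sigma(\mu s)-\sigma(\mu s-1),\qquad \sigma(s-\mu(1-g))-\sigma(-s-\mu(1-g)). \tag{4}$$

This gives a ReLU network of twice the width. By induction over layers, it agrees with the original on any fixed input once $\mu$ is large enough.

All interval partitions below use intervals that are open on the left and closed on the right.

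**Lemma 2 (lookup).** *Let $i(t)$ index a partition of $\mathbb R$ into at most $Q$ intervals, and let $\psi_i:\mathbb R^e\to\mathbb R^2$ be affine, with $1\le e\le Q$. Three layers of $O(\sqrt{Qe})$ units and an affine output compute $(t,v)\mapsto\psi_{i(t)}(v)$.*

**Lemma 3 (half-space tests).** *Let $j(x)\in\{1,\dots,q\}$ index the interval containing $\langle\xi_0,x\rangle$, in a partition into $q\le n$ intervals. For any input $z^\circ$, vectors $\xi_1,\dots,\xi_q$ and real $\tau$, the indicator of*

$$\Big\{z:\ c^j(z)=c^j(z^\circ),\ \ \int\langle\xi_{j(x)},x\rangle\,d\pi_z(x)>\tau\Big\} \tag{5}$$

*is a pointwise limit of blocks.*

**Lemma 4 (density).** *For every input law, the span of the blocks is dense in $L^2(\mathcal F)$. Consequently, $\mathcal R^*=\mathbb E(y-\mathbb E[y\mid\mathcal F])^2$.*

We also use the standard bound for projected SGD (Nemirovski et al., 2009). Let $\mathcal J$ be convex on a compact convex set containing $0$, with unbiased stochastic subgradients of second moment at most $G^2$. Starting from $0$, the average of $T$ iterates satisfies, for every feasible $a$,

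$$\mathbb E\mathcal J(\bar a)\le\mathcal J(a)+\frac{\|a\|^2}{2\eta T}+\frac{\eta G^2}{2}. \tag{6}$$

### A.2 Proof of Theorem 2

Write $w=(\theta,t)\in\mathbb R^{P+P'}$, and let $S=\{(w,x):\Phi(\theta,x)\le t\}$, with the inequality taken coordinatewise. By the Tarski–Seidenberg theorem, membership in $S$ is determined by the signs of finitely many polynomials $p_1,\dots,p_J$ in $(w,x)$. For $I\subset\{1,\dots,J\}$ put $p_I=\prod_{j\in I}p_j$, and let $\delta$ bound all their degrees. All derivatives below are in $x$.

**Constructing an operator.** For complex $s$, on $\{p_I\neq0\}$ we have

$$\partial^\beta|p_I|^s=|p_I|^sp_I^{-|\beta|}g_{I,\beta}(s,w,x), \tag{7}$$

where $g_{I,\beta}$ is a real polynomial of degree at most $\delta|\beta|$ in $(w,x)$. This follows by induction from

$$\partial_i\big(|p|^sp^{-l}g\big)=|p|^sp^{-l-1}\big((s-l)g\,\partial_ip+p\,\partial_ig\big).$$

Fix an integer $e$. For $|\alpha|,|\beta|\le e$ we obtain

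$$x^\alpha\partial^\beta|p_I|^s=|p_I|^sp_I^{-e}h_{I,\alpha,\beta},\qquad h_{I,\alpha,\beta}=x^\alpha p_I^{e-|\beta|}g_{I,\beta}.$$

Each $h_{I,\alpha,\beta}$ has degree at most $(\delta+1)e$ in $(w,x)$. The tuples $(h_{I,\alpha,\beta})_I$ therefore lie in a vector space over $\mathbb R(s)$ of dimension $O(e^{P+P'+D})$.

There are $\binom{e+D}{D}^2=\Omega(e^{2D})$ pairs $(\alpha,\beta)$. Since $P+P'<D$, the tuples are linearly dependent for large $e$. Clear denominators and cancel common powers of $s$. This gives polynomials $b_{\alpha\beta}\in\mathbb R[s]$, not all zero at $s=0$, such that

$$Q_s=\sum_{\alpha,\beta}b_{\alpha\beta}(s)\,x^\alpha\partial^\beta$$

annihilates $|p_I|^s$ on $\{p_I\ne0\}$, for every $I$ and $w$.

The operator $Q_0$ is nonzero and has polynomial coefficients, so its formal adjoint $Q_0^*$ is nonzero on $U$. Choose a real $\chi\in C_c^\infty(U)$ with $\nu:=Q_0^*\chi\ne0$.

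**Integrating by parts.** Fix any $w$. Let $I=\{j:p_j(w,\cdot)\not\equiv0\}$ and $p=p_I(w,\cdot)$. The zero set of $p$ has measure zero. Put

$$\Omega=\{x:(w,x)\in S,\ p(x)\ne0\}.$$

Its indicator is locally constant on $\{p\neq0\}$, because the signs of all the $p_j$ are.

For $\operatorname{Re}s>e+1$, the function $u_s=\mathbf 1_\Omega|p|^s$ is $C^e$ on $\mathbb R^D$. Indeed, near a zero $x_0$ of $p$, each expression (7) with $|\beta|\le e$ is $o(\|x-x_0\|)$. Multiplied by $\mathbf 1_\Omega$ and extended by zero, it is thus differentiable at $x_0$ with derivative zero.

Hence $Q_su_s=0$ everywhere, and integration by parts gives

$$\int_\Omega|p|^s\,Q_s^*\chi\,dx=0.$$

The left side is holomorphic on $\operatorname{Re}s>0$, so it vanishes on that whole half-plane. Let $s\downarrow0$. Dominated convergence gives $\int_\Omega\nu=0$.

For each $\theta$, the image of $\nu\,dx$ under $\Phi(\theta,\cdot)$ therefore vanishes on all lower orthants. It is thus the zero measure.

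**Sharpness.** If $P+P'=D$, take

$$\Phi(\theta,x)=\Big(x_1,\dots,x_{P'-1},\ x_{P'}+\sum_{i=1}^P\theta_ix_{P'+i}\Big).$$

Every linear form $\langle\xi,x\rangle$ with $\xi_{P'}\ne0$ is a function of some $\Phi(\theta,x)$. Any $\nu$ as in the theorem would have a Fourier transform vanishing on a dense set, and so would be zero. ∎

### A.3 Proof of Theorem 1

**Part (a).** Fix $\bar A$ with a full receptive field, and set all but the first $r$ features to zero. The unused input weights do not affect the network and have zero gradient. The number of remaining weights is

$$P\le k(r+1)+3k(k+1)+L\big(k(2k+1)+3k(k+1)\big)\le kr+16Lk^2.$$

Since $r\le n$,

$$2P+1\le2kr+33Lk^2\le\Big(\frac14+\frac{33}{64}\Big)nr<nr.$$

Choose disjoint open balls $U_1,\dots,U_n\subset\mathbb R^r$. Apply Theorem 2 to $\Phi=(f_\theta,\nabla_\theta f_\theta)$, with $P'=P+1$, $D=nr$ and $U=\prod_uU_u$. Normalize so that $\int|\nu|=1$. Let $X$ have density $|\nu|$, and let $y=\pm\operatorname{sign}\nu(X)$. For every $\theta$ and Borel $B$,

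$$\mathbb P(y=1,\Phi\in B)-\mathbb P(y=-1,\Phi\in B)=\pm\int_{\{\Phi\in B\}}\nu=0.$$

The pair is therefore blind.

On $U$, each $x_u$ is the barycenter of $\pi_z$ restricted to $U_u$. Thus $y$ agrees almost surely with an $\mathcal F$-measurable function, and Lemma 4 gives $\mathcal R^*=0$. For a general semialgebraic architecture, use balls in $\mathbb R^d$ and $D=nd$.

**Reuse of examples.** Suppose $J(2P+1)<nd$. Apply the same construction to the map $(\Phi(\theta_1,\cdot),\dots,\Phi(\theta_J,\cdot))$. Fix a finite schedule of pairs (example, weights) that uses each example at most $J$ times. Since examples are independent, its answers have the same joint law under both tasks.

With rational weights there are countably many schedules. Given the method's random seed, whether it follows a schedule is determined by the answers to that schedule. Summing over schedules shows that $\hat F$ has the same law under both tasks, which is all that the proof of Lemma 1 needs.

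**Part (b).** Condition on the blocks. The partner of $i$ is uniform among the other $M-1$ indices. The update direction for $a_i$ therefore has mean

$$\mathbb E[f_i(F_a-y)]=\tfrac12\,\partial_{a_i}\mathcal R(F_a).$$

Each coordinate of the direction is at most $M^2+1$ in absolute value. Apply (6) with $\mathcal J=\mathcal R/2$, $G^2=4M^5$ and $\|a\|^2\le M^3$:

$$\mathbb E\big[\mathcal R(\hat F)\mid f_1,\dots,f_M\big]\le\min_{a\in[-M,M]^M}\mathcal R(F_a)+\frac5M.$$

An infinite Gaussian sample of weights is almost surely dense in the weight space. Blocks are bounded, so they depend continuously on their weights in $L^2$. By Lemma 4, the minimum decreases almost surely to $\mathcal R^*$. It is at most $\mathcal R(0)=1$, so its expectation converges too. Finally, $\mathcal R(\hat F)\ge\mathcal R^*$ because $\hat F$ is a network (1). ∎

### A.4 Proof of Theorem 3

Fix an even Schwartz probability density $\rho$ whose Fourier transform is supported in $[-1,1]$. For example, normalize the square of a real even function with smooth Fourier transform supported in $[-\frac12,\frac12]$.

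Let $Z\in\mathbb R^{d\times d}$ have independent entries of density $\rho$, and write $p$ for its joint density. Let $x_1,\dots,x_d$ be the rows of $\Lambda I+Z$, where $\Lambda=\mathrm{poly}(d/\varepsilon)$ is sufficiently large. The center of the star is the node to classify and has feature $0$. The leaves have features $\pm x_i$. The labels are

$$y=\pm\operatorname{sign}\cos(\omega\operatorname{tr}Z),\qquad\omega=2\sqrt d.$$

**Part (a).** Let $\mathcal V$ be a subspace of $\mathbb R^{d\times d}$ such that every matrix in $\mathcal V^\perp$ has rank at most $d/2$. For an integer $j\ne0$, the Fourier transform of $p(Z)e^{ij\omega\operatorname{tr}Z}$ is supported within Frobenius distance $d$ of $j\omega I$. A matrix of rank at most $d/2$ is at distance at least $\omega\sqrt{d/2}>d$ from $j\omega I$. The transform therefore vanishes on $\mathcal V^\perp$.

By the Fourier slice theorem, $p(Z)e^{ij\omega\operatorname{tr}Z}$ integrates to zero over every coset of $\mathcal V$. So on each coset, $\omega\operatorname{tr}Z$ is uniform modulo $2\pi$ under the weight $p$, and

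$$\int_{Z_0+\mathcal V}y\,p=0. \tag{8}$$

Now fix $\theta$. The matrix $X$ is a fixed matrix times $\Lambda I+Z$. Hence the output and gradient are functions of $ZW$ and $Z^\top C'$, where $C'\in\mathbb R^{d\times k}$ is a function of $ZW$.

On a coset of $\{Y:YW=0\}$, the matrix $C'$ is constant. Split that coset into cosets of

$$\mathcal V=\{Y:YW=0,\ Y^\top C'=0\}.$$

The output and gradient are constant on each piece. Moreover, $\mathcal V^\perp$ consists of the matrices $Y_1W^\top+C'Y_2$, which have rank at most $2k=d/2$. By (8) and Fubini's theorem, $\mathbb E[y\,h(f_\theta,\nabla_\theta f_\theta)]=0$ for every bounded Borel $h$. This proves (a).

For the other parts, it suffices to treat the plus sign and obtain error $O(\varepsilon)$. Put $K=1+\sqrt{d\operatorname{Var}(\rho)/\varepsilon}$. Call $Z$ *good* if $|\operatorname{tr}Z|\le K-1$ and $\omega\operatorname{tr}Z$ is more than $\varepsilon$ from every zero of the cosine. By Chebyshev's inequality and the uniformity proved above, $Z$ is good with probability at least $1-2\varepsilon$.

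**Part (b).** The rows of $\bar AX$ are $0$ at the center and $\pm x_i/2$ at the leaves. Use first-layer weights $I$ and biases $-\Lambda/4$. With probability at least $1-\varepsilon$, all entries of $Z$ are smaller than $\Lambda/2$ in absolute value. The only nonzero activations are then $\Lambda/4+Z_{ii}/2$, in coordinate $i$ of the leaf $x_i$.

The second layer can thus read $\operatorname{tr}Z$ at the center. A piecewise linear function with $O(\omega K)=O(d/\sqrt\varepsilon)$ breakpoints matches the label for all good $Z$. It needs one ReLU per breakpoint.

**Part (c).** Let $g$ be the function $\operatorname{sign}\cos(\omega t)\,\mathbf 1\{|t|\le K\}$, mollified at scale $\varepsilon/\omega$. Then $\mathbb E|y-g(\operatorname{tr}Z)|\le4\varepsilon$, and $\|g'\|_\infty$ and $\|g''\|_\infty$ are polynomial in $d/\varepsilon$.

Put $S=\sum_i\|x_i\|$. For any vector $v$,

$$\big|\,\|\Lambda e_i+v\|-\Lambda-v_i\big|\le4\|v\|^2/\Lambda.$$

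For $\|v\|\le\Lambda/2$ this follows by rationalizing the difference, and otherwise from the triangle inequality. Hence $|S-d\Lambda-\operatorname{tr}Z|\le4\|Z\|_F^2/\Lambda$. For $\Lambda$ a large enough polynomial,

$$\mathbb E|y-g(S-d\Lambda)|\le5\varepsilon.$$

Let $w_l$ be the columns of $W$. Before its bias, neuron $j$ of the second layer receives, at the center,

$$u_j=\frac1N\sum_{l=1}^N\frac{V_{lj}}{2\sqrt{2(2d+1)}}\sum_i|\langle w_l,x_i\rangle|.$$

Over the initialization, $u_j$ has mean $\gamma S$, where $\gamma=1/(2\sqrt{\pi(2d+1)})$, and variance at most $S^2/N$.

Set $B=d\Lambda$ and $\tilde g(u)=g(u/\gamma-d\Lambda)$. For $\Lambda\ge K+1$, the function $\tilde g$ is supported in $[0,B]$, so

$$\tilde g(u)=\int_0^B\tilde g''(b)\,\sigma(u-b)\,db.$$

Choose $a_j^*=B\tilde g''(b_j)$. These weights are bounded by $\Gamma=B\|\tilde g''\|_\infty=\mathrm{poly}(d/\varepsilon)$. Replacing each $u_j$ by $\gamma S$ changes $F_{a^*}$ by at most $\Gamma S/\sqrt N$ in mean. What remains is an average of $N$ independent terms, each with mean $g(S-d\Lambda)$ and size at most $\Gamma S$. Therefore

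$$\mathbb E|y-F_{a^*}|\le5\varepsilon+2\Gamma\,\mathbb ES/\sqrt N.$$

The hinge loss is at most $|y-F|$ and at least the indicator of an error. Run SGD on the box $[-\Gamma,\Gamma]^N$. Averaged over the initialization, its subgradients have second moment at most $2\mathbb ES^2/N$. Apply (6) conditionally on the initialization, take expectations and optimize $\eta$. The expected error is at most

$$5\varepsilon+2\Gamma\,\mathbb ES/\sqrt N+\Gamma\sqrt{2\mathbb ES^2/T}.$$

This is at most $7\varepsilon$ for polynomial $N$ and $T$. ∎

### A.5 Proof of Theorem 4

Fix $\bar A$ with a full receptive field. Let $x_u=2u\,e_1+b_u$, where the $b_u$ are independent and uniform on $\{0,1\}^d$. For $J\subset[n]\times[d]$, consider the labels $\pm\chi_J$, where $\chi_J=(-1)^{\sum_{(u,i)\in J}b_{ui}}$.

The first feature identifies $u$. By Lemma 2, $\phi_0$ can therefore output $\sum_{i:(u,i)\in J}b_{ui}$ divided by $((I+\bar A)^L)_{1u}$. Applying $I+\bar A$ in each round delivers the total count to node 1. A final lookup with $nd+1$ intervals gives its parity. The width is $O(\sqrt{nd})$, and (4) is exact for large $\mu$ because there are finitely many inputs.

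For fixed $\theta$, the output and gradient partition the inputs into at most $2^{(P+1)\beta}$ cells $B$. The total variation distance between the laws of (2) under the two tasks is

$$\Delta_{J,\theta}=\sum_B|\mathbb E\chi_J\mathbf 1_B|.$$

By Cauchy–Schwarz and Parseval, the average of $\Delta_{J,\theta}^2$ over $J$ is at most $2^{(P+1)\beta-nd}$. Sum over the at most $2^{P\beta}$ values of $\theta$. Some $J$ then satisfies $\max_\theta\Delta_{J,\theta}\le2^{-nd/4}$.

Coupling the queries one at a time, the two runs agree with probability at least $1-Q2^{-nd/4}$. When they agree, their errors sum to one. ∎

### A.6 Proof of Lemmas

**Proof of Lemma 1.** For each $\theta$, the triple (2) has the same law under both tasks. By induction over the queries, so does $\hat F$. For a fixed predictor $F$, the two errors sum to $1$ and the two risks sum to $2+2\mathbb EF^2$. ∎

**Proof of Lemma 2.** Put $Q_1=\lceil\sqrt{Q/e}\rceil$ and $Q_2=\lceil\sqrt{Qe}\rceil$. After subdividing, there are $Q_1Q_2$ intervals. Index them in lexicographic order by $(a,b)$, with $0\le a<Q_1$ and $0\le b<Q_2$, and let $\tau_{ab}$ be their left endpoints.

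1. The first layer copies $(t,v)$ and computes the steps $\mathbf 1\{t>\tau_{a0}\}$ for $a\ge1$. The indicators $\alpha_a$ of the first index are affine in these steps.
2. The second layer computes the gates $\alpha_a\cdot(v,1)$ and the steps $\mathbf 1\{t>\sum_a\alpha_a\tau_{ab}\}$ for $b\ge1$. The indicators $\beta_b$ of the second index are affine in these steps.
3. The third layer computes the gates $\beta_b\sum_a\alpha_a\psi_{ab}(v)$. The inner sum is affine in the second layer.

The output is the sum over $b$. Each layer has $O(Q_1e+Q_2)=O(\sqrt{Qe})$ units. ∎

**Proof of Lemma 3.** Compute colors from the rounded features $j(x_u)$. The *class* of a node in round $\ell$ is its color if that color occurs in round $\ell$ of $z^\circ$, and a special symbol otherwise. We construct $H_\ell=(\kappa_\ell,v_\ell)$ for $\ell<L$. The first channel is a real code for the class. The second satisfies

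$$v_0(u)=\langle\xi_{j(x_u)},x_u\rangle,\qquad v_\ell=(I+\bar A)v_{\ell-1}.$$

The vectors $\xi_1,\dots,\xi_q$ span at most $r$ dimensions. Lemma 2, with $Q=n$ and $e=r$, therefore gives $\phi_0$ with width $O(\sqrt{nr})$, for any choice of codes.

For $\ell\ge1$, define the *profile* of $u$ to be its class in round $\ell-1$, together with the total weight $\sum_w\bar A_{uw}$ that it gives to each such class. A node has the same round-$\ell$ color as a given node of $z^\circ$ exactly when their profiles agree.

Since $\mathcal A$ is finite, only finitely many profiles occur. Consider

$$t(u)=\gamma\,\kappa_{\ell-1}(u)+(\bar A\kappa_{\ell-1})(u).$$

Distinct profiles give distinct polynomials in $\gamma$ and the codes. A generic choice of these numbers thus makes $t$ injective on profiles.

At most $n$ values of $t$ come from nodes of $z^\circ$. They can be isolated from each other and from the remaining values by $2n+1$ intervals. For $\ell<L$, Lemma 2 with $e=1$ now gives $\phi_\ell$ with width $O(\sqrt n)$.

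In the last round, let $(\tau',\tau'']$ isolate the value of $t$ at node 1 of $z^\circ$, and put $v_L=(I+\bar A)v_{L-1}$. Then $v_L(1)$ is the integral in (5). Use the first hidden layer to compute

$$s=\mathbf 1\{t>\tau'\}-\mathbf 1\{t>\tau''\}+\mathbf 1\{v_L>\tau\}-1,$$

and the second to copy it. At node 1, $\sigma(s)-\sigma(s-1)$ is the indicator of (5). Apply (4) and let $\mu\to\infty$. ∎

**Proof of Lemma 4.** Let $\lambda$ be a finite signed measure that integrates every block to zero. We show that $\lambda$ vanishes on $\mathcal F$. Density follows by taking $\lambda$ to be the input law weighted by a function in $L^2(\mathcal F)$ orthogonal to all blocks.

Let $q(z)\in\{1,\dots,n\}$ be the number of atoms of $\pi_z$. This function is $\mathcal F$-measurable. We use downward induction on $q$, assuming that $\lambda$ vanishes on every member of $\mathcal F$ contained in $\{q(z)>q\}$.

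Fix $z^\circ=(\bar A^\circ,X^\circ)$ with $q(z^\circ)=q$. Choose a rational vector $\xi_0$ and rational endpoints such that the map $j$ of Lemma 3 sends the $q$ atoms of $\pi_{z^\circ}$ to distinct indices. Define two members of $\mathcal F$:

$$E=\{z:c^j(z)=c^j(z^\circ)\},\qquad E'=E\cap\{q(z)=q\}.$$

On $E$, the image of $\pi_z$ under $j$ is a fixed measure $\sum_{i=1}^qw_i\delta_i$ with all $w_i>0$. Hence $q(z)\ge q$ on $E$. On $E'$ we have

$$\pi_z=\sum_iw_i\delta_{p_i(z)},\qquad j(p_i(z))=i,$$

for a Borel map $p=(p_1,\dots,p_q):E'\to\mathbb R^{qd}$.

By Lemma 3 and dominated convergence, each set (5) has $\lambda$-measure zero. By the induction hypothesis, so does its intersection with $E'$. Thus

$$\lambda\Big\{z\in E':\sum_iw_i\langle\xi_i,p_i(z)\rangle>\tau\Big\}=0\qquad\text{for all }\xi_1,\dots,\xi_q,\tau.$$

The image of $\lambda|_{E'}$ under $p$ vanishes on all half-spaces. Its Fourier transform is therefore zero, and so it is the zero measure.

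For $z\in E'$, every node $u$ in the receptive field has $x_u=p_{j(x_u)}(z)$. So $c(z)$ is obtained from $c^j(z)=c^j(z^\circ)$ by substituting $p_i(z)$ for each $i$. That is,

$$c(z)=c(s(p(z))),\qquad\text{where } s(p)=\big(\bar A^\circ,(p_{j(x_u^\circ)})_u\big).$$

The map $s$ is continuous. For $B\in\mathcal F$, it follows that $B\cap E'=p^{-1}(s^{-1}(B))$, and this set has $\lambda$-measure zero.

There are countably many sets $E'$, since there are countably many maps $j$ and each $c^j$ takes finitely many values. These sets cover $\{q(z)=q\}$. Making them disjoint within $\mathcal F$ completes the induction.

Finally, every network (1) is $\mathcal F$-measurable, and every linear combination of blocks is a network (1). This gives the formula for $\mathcal R^*$. ∎
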